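\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\one{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Deep Scattering Statistics of Point Processes:\\
Balanced Nonexpansive Modulus Networks Compute $L^p$ Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what a long cascade of small complex filters and modulus nonlinearities computes. The filters are assumed to preserve constants, to be otherwise strictly nonexpansive, and to satisfy a balance condition on their moments. Suitable low-frequency Gabor-type filters qualify, while wavelets do not. We prove that all layers after the $m$-th, however many there are, act as a single Gaussian $L^p$ pooling, with a relative error that decays like a power of $m$ uniformly over inputs. The exponent $p\in[1,2)$ is determined explicitly by the filters. For a compound Poisson process whose charges have a finite $p$-th moment, and filters of width $s\to0$, this yields a transition at depth $s^{-2}$. To leading order, shallower networks measure the first absolute moment of the charges and deeper networks measure the $p$-th. For symmetric $\alpha$-stable noise with $1<\alpha\le2$, the scattering moments stay bounded in depth exactly when $\alpha>p$.
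\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) typically use filters that are much smaller than the structures they detect, and they reach large scales by stacking many layers. When the input is a random signal, such as a texture or a spatial point pattern, it is natural to ask which statistics of the signal such a stack measures.

The scattering transform \cite{mallat} is a model in which this question can be made precise. It alternates convolutions with the complex modulus, and its expected outputs have been used to describe intermittent time series \cite{bruna} and point processes \cite{brochard}. Perlmutter, He and Hirn \cite{phh} introduced a version with small Gabor-type filters and nonlinearities $|\cdot|^p$. They computed its first and second-order moments for compound Poisson processes as the filter width $s$ tends to zero. In that limit, a network of fixed depth sees one point at a time. With the plain modulus it reports only the intensity times the mean absolute charge, and higher moments of the charges are obtained in \cite{phh} by raising the exponents.

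We keep the plain modulus and let the depth grow. Our filters preserve constants, are otherwise strictly nonexpansive, and obey a balance condition that is automatic for periodic sequences of filters on the line. They may change from layer to layer and may mix several channels. For a single channel, our main result says that the outputs of layers $m\le n$ satisfy
\[
U_nY\approx\big(\phi_{n-m}\ast (U_mY)^p\big)^{1/p},
\]
where $\phi_t$ is a Gaussian. The error is small for large $m$, uniformly in $n$ and in the input. The right-hand side is the Gaussian $L^p$ pooling used in some CNNs \cite{sermanet}. No exponent is built into our network: $p$ is created by the phases of the filters. For Gabor-type filters it depends on the product of scale and frequency, which can be tuned because \cite{phh} separates these two parameters.

Much of the earlier work on depth concerns the energy remaining in the deep layers of a scattering tree \cite{waldspurger,czaja,getter}. Liu, Sheu and Wu \cite{liu} prove large-scale limit theorems at each fixed depth, for Gaussian inputs and a quadratic nonlinearity. Gaussian receptive fields and diffusion in CNNs are discussed in \cite{luo,shukla} through the linear central limit theorem. The closest mathematical results concern iterated \emph{monotone} local rules \cite{barles,alvarez,chatterjee,cs}. In particular, Chatterjee \cite{chatterjee} shows that smooth, monotone, symmetric growth rules with Lipschitz initial data converge to the deterministic KPZ equation. Our limit is the exponential of a solution of that equation, and $p$ enters through the same Cole--Hopf substitution. However, modulus layers need not be monotone, our inputs include point masses and noise, and we need estimates that hold for all depths at once. Our proof combines exponential weights \cite{davies}, a stability and consistency argument \cite{lax}, and an iteration over dyadic depths in the spirit of \cite{bkl}.

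Section \ref{sec:moments} defines the networks and states the main theorem. Sections \ref{sec:poisson} and \ref{sec:selfsimilar} apply it to point processes and to self-similar processes. Section \ref{sec:examples} gives closed-form illustrations, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Expected Scattering Moments of Arbitrary Order}
\label{sec:moments}

\subsection{Networks and Filters}

Fix a number of channels $q\ge1$. Scattering paths correspond to $q=1$. For $z\in\C^q$, let $|z|$ be the componentwise modulus, and put
\[
\bar z=\frac1q\sum_kz_k,\qquad z^\perp=z-\bar z\one,\qquad |z|_2^2=\frac1q\sum_k|z_k|^2,
\]
where $\one=(1,\dots,1)$. A bar always denotes this channel average. We identify a scalar $c$ with $c\one$, and norms of vector-valued functions are formed with $|\cdot|_2$.

The $j$-th filter is $h_j=a_j+ib_j$, where $a_j,b_j$ are functions on $\R^d$ with values in the real $q\times q$ matrices. For some fixed $r$, all entries are bounded by $r$ and supported in $\{|x|\le r\}$. The input $Y$ is a real function, signed measure or noise for which $h_1\ast Y$ is a measurable function. We set
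\[
U_1Y=|h_1\ast Y|,\qquad U_nY=|h_n\ast U_{n-1}Y|.
\]
We write $\widehat a(\omega)=\int a(x)e^{-i\omega\cdot x}dx$ and make three assumptions.

\medskip\noindent\textbf{(A1) Normalization.} For all $j$, $\int h_j(x)\one\,dx=\one$ and $\int x\,\overline{a_j(x)\one}\,dx=0$.

\medskip\noindent\textbf{(A2) Strict nonexpansiveness.} There is $c_0>0$ such that for all $j$, $\omega\in\R^d$ and $z\in\C^q$,
\[
|\widehat a_j(\omega)z|_2^2+|\widehat b_j(\omega)z|_2^2\le|z|_2^2-c_0\big(|z^\perp|_2^2+\min(1,|\omega|^2)|\bar z|^2\big).
\]

\noindent\textbf{(A3) Balance.} Let $e_\eta(x)=e^{\eta\cdot x}$. Let $\Gamma_n$ and $\Gamma_n'$ be the Hessians at $\eta=0$ of the channel averages of $(a_n\ast\cdots\ast a_1\ast e_\eta)(0)$ and of $U_ne_\eta(0)$. There are a matrix $\Sigma$, a number $p$, and $\kappa\in(0,1]$ such that
\[
\Gamma_n=n\Sigma+O(n^{1-\kappa}),\qquad \Gamma_n'=pn\Sigma+O(n^{1-\kappa}).
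\]

The second part of (A1) can be arranged by translating $h_j$, and (A2) is a strict Littlewood--Paley upper bound. Lemma \ref{lem:coeff} shows that the assumptions force $\Sigma$ to be positive definite and $1\le p<2$. It also shows that for $d=1$, every periodic sequence satisfying (A1) and (A2) satisfies (A3). For $q=1$ one has
\begin{equation}\label{eq:single}
\Gamma_n=\sum_{j\le n}\Sigma_j,\qquad \Gamma_n'=\Gamma_n+\sum_{j\le n}\mu_j\mu_j^{\top},\qquad
\Sigma_j=\int xx^{\top}a_j\,dx,\qquad \mu_j=\int x\,b_j\,dx.
\end{equation}
By the law of the iterated logarithm, (A3) then holds almost surely for i.i.d.\ filters satisfying (A1) and (A2), with any $\kappa<1/2$, provided that $d=1$ or that their law is rotation invariant.

The filters of \cite{phh} are $g_\gamma(t)=w(t/s)e^{i\xi\cdot t}$, where $\gamma=(s,\xi)$ and $w$ is a continuous window supported in $[0,1]^d$. Let $h^L$ be the filter $w(x)e^{iL\cdot x}$, divided by its integral and translated so that (A1) holds.

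\begin{proposition}\label{prop:gabor}
Let $w$ be nonnegative and not identically zero.
\begin{itemize}
\item[(i)] There is $L_0>0$ such that the filters $h^L$ with $|L|\le L_0$ satisfy (A2) with a common constant.
\item[(ii)] There is $p_w>1$ such that each $p\in[1,p_w)$ is the exponent of a sequence $h_j=h^{L_j}$ satisfying (A1)--(A3).
\item[(iii)] Let $d=1$, let $w$ be symmetric about $\frac12$, and put $W(L)=\int w(x)\cos(L(x-\frac12))\,dx$. If $h^L$ satisfies (A2), then the constant sequence $h_j=h^L$ has exponent
\[
p=1-\frac{W'(L)^2}{W(L)W''(L)}.
\]
Every $p\in[1,2)$ arises in this way for some $w$ and $L$.
\end{itemize}
\end{proposition}

Examples with several channels are given by $\mathrm{diag}(h^{L_1},\dots,h^{L_q})$ times a doubly stochastic matrix with positive entries. These satisfy (A1) and (A2) when all $|L_k|\le L_0$. Assumption (A1) excludes wavelets. Some such restriction is needed for a signal to survive: a repeated nonexpansive single-channel filter with $|\int h|<1$ destroys its input exponentially fast (Remark \ref{rem:gain} in the appendix).

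Let $U_n^s$ be the network with filters $s^{-d}h_j(\cdot/s)$. If $Y$ is random and $T$-periodic in law in each coordinate, its invariant scattering moment of order $n$ is
\[
S_nY(s)=\big\langle\,\overline{U_n^sY}\,\big\rangle,\qquad\text{where}\quad\langle F\rangle=\frac1{T^d}\int_{[0,T)^d}\E F(t)\,dt.
\]
For a random measure $V$, we likewise write $\langle V\rangle=T^{-d}\E V([0,T)^d)$. When $h_j=h^{L_j}$, the number $S_nY(s)$ is the $n$-th order version of the invariant moments of \cite{phh}, with $\gamma_j=(s,L_j/s)$ and all exponents equal to one, divided by $\prod_j|\int g_{\gamma_j}|$.

\subsection{Large-Depth Scattering Asymptotics}

Let $\phi_t$ be the centered Gaussian density with covariance $t\Sigma$. For $f\ge0$, define
\[
P_tf=(\phi_t\ast f^p)^{1/p},\qquad P_0f=f.
\]
Call a weight $\Theta>0$ \emph{$n$-slow} if $\Theta(x)\le e^{|x-y|/(2\sqrt n)}\Theta(y)$ for all $x,y$, and put $\|f\|_{p,\Theta}^p=\int|f|_2^p\,\Theta$. The constant weight is always allowed.

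\begin{theorem}\label{thm:main}
Assume (A1)--(A3). There is a constant $C$, depending only on the filters, such that for all $1\le m\le n$, all $n$-slow weights $\Theta$, and all inputs with $\|U_1Y\|_{p,\Theta}<\infty$,
\begin{equation}\label{eq:main}
\big\|U_nY-P_{n-m}\overline{U_mY}\big\|_{p,\Theta}\le C\,m^{-\kappa/8}\,\|U_1Y\|_{p,\Theta}.
\end{equation}
Moreover, $\|U_nY\|_{p,\Theta}\le C\|U_1Y\|_{p,\Theta}$.
\end{theorem}

Thus, to relative accuracy $\epsilon$, a network of any depth can be replaced by its first $O(\epsilon^{-8/\kappa})$ layers and one pooling operation. The input needs no smoothness or positivity. To see where $p$ comes from, take $q=d=1$ and a repeated filter. On a slowly varying positive function, one layer acts as
\[
|h\ast f|\approx f+\tfrac12\Sigma f''+\tfrac12\mu^2(f')^2/f.
\]
The last term is the contribution of the imaginary part of $h$. Under this evolution, $f^p$ solves the heat equation when $p=1+\mu^2/\Sigma$. The work in the proof is to show that every input enters this regime and that the errors do not accumulate with depth.

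\section{Deep Scattering Moments of Generalized Poisson Processes}
\label{sec:poisson}

Let $Y=\sum_jA_j\delta_{t_j}$ have real charges $A_j$ at distinct points $t_j$, and put $|Y|^p=\sum_j|A_j|^p\delta_{t_j}$. The main example is the compound Poisson process of \cite{phh}, whose points have a continuous periodic intensity $\lambda$ with mean $m_1(\lambda)$, and whose charges are i.i.d.\ and independent of the points. For this process, $\langle|Y|^p\rangle=m_1(\lambda)\E|A_1|^p$.

\subsection{Joint Asymptotics in Scale and Depth}

We begin with the response to a single point, which obeys a nonlinear central limit theorem.

\begin{theorem}\label{thm:clt}
Assume (A1)--(A3). There is a constant $K\in(0,\infty)$ such that
\[
\lim_{n\to\infty}\big\|U_n\delta_0-K\phi_n^{1/p}\big\|_p=0.
\]
\end{theorem}

The responses to different points overlap once $s\sqrt n$ reaches the spacing between the points. The next theorem shows that their $p$-th powers then add.

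\begin{theorem}\label{thm:poisson}
Assume (A1)--(A3). Let $Y=\sum_jA_j\delta_{t_j}$ be $T$-periodic in law, with finitely many points in each bounded set, and suppose that $0<\E\big[|Y|([0,T)^d)^p\big]<\infty$. If $s\to0$ and $n\to\infty$ in any manner, then
\begin{equation}\label{eq:poisson}
\Big\langle\big|s^{d-d/p}U_n^sY-K(\phi_{ns^2}\ast|Y|^p)^{1/p}\big|_2\Big\rangle=o\big(\min(1,s\sqrt n)^{d-d/p}\big).
\end{equation}
In particular:
\begin{itemize}
\item[(i)] If $ns^2\to0$, then $S_nY(s)\sim K\|\phi_1^{1/p}\|_1\,n^{\frac d2(1-\frac1p)}\langle|Y|\rangle$.
\item[(ii)] If $ns^2\to\tau\in(0,\infty)$, then $s^{d-d/p}S_nY(s)\to K\big\langle(\phi_\tau\ast|Y|^p)^{1/p}\big\rangle$.
\item[(iii)] If $ns^2\to\infty$ and $Y$ is ergodic under $T\mathbb Z^d$, then $s^{d-d/p}S_nY(s)\to K\langle|Y|^p\rangle^{1/p}$.
\end{itemize}
\end{theorem}

All of the hypotheses on $Y$ hold for a compound Poisson process with $m_1(\lambda)>0$ and $0<\E|A_1|^p<\infty$. Part (i) shows that the insensitivity to the charge distribution observed in \cite{phh} persists, to leading order, through depth $o(s^{-2})$. Part (iii) shows that beyond depth $s^{-2}$, the same network measures $(m_1(\lambda)\E|A_1|^p)^{1/p}$. The filters enter the limits only through $p$, $\Sigma$ and $K$.

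\subsection{Higher Moments from the Modulus}

Depth also recovers $p$-th moments of signals that are not sparse.

\begin{theorem}\label{thm:ergodic}
Assume (A1)--(A3). Let $Y$ be stationary and ergodic, with $\E|U_1^sY(0)|_2^p<\infty$. Then $S_nY(s)$ increases to a finite limit $S_\infty Y(s)$, and $U_n^sY(0)\to S_\infty Y(s)$ in $L^p(\mathbb P)$. If $Y$ is a measurable stationary ergodic random function with $\E|Y(0)|^p<\infty$, then
\[
\lim_{s\to0}S_\infty Y(s)=\big(\E|Y(0)|^p\big)^{1/p}.
\]
\end{theorem}

By Proposition \ref{prop:gabor}, one window provides a whole interval of exponents. This makes the exponent in the first-order moments of \cite{phh} redundant.

\begin{corollary}\label{cor:moments}
Let $w\ge0$ be a nonzero window. Let $Y$ and $Y'$ be stationary ergodic random signed measures whose total variations on $[0,1]^d$ have a finite moment of some order greater than one. Suppose that their Gabor scattering moments of all orders, with all exponents equal to one, agree. Then $|g_\gamma\ast Y(0)|$ and $|g_\gamma\ast Y'(0)|$ have the same law for every $\gamma$. In particular, their first-order moments agree for every exponent.
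\end{corollary}

\section{Comparison to Self-Similar Processes}
\label{sec:selfsimilar}

Let $d=1$, and let $X$ be a fractional Brownian motion (fBM) with Hurst parameter $H\in(0,1)$, or a symmetric $\alpha$-stable L\'evy process with $1<\alpha\le2$ and $H=1/\alpha$. For $\alpha<2$, write its L\'evy measure as $\nu(dx)=c_X|x|^{-1-\alpha}dx$. We apply the network to $Y=dX$ and denote the moments by $S_nX(s)$. We take $h_1$ of bounded variation, so that $h_1\ast dX$ is defined pathwise. Self-similarity gives
\begin{equation}\label{eq:scaling}
S_nX(s)=s^{H-1}S_nX(1),
\end{equation}
so only the dependence on depth remains to be found.

\begin{theorem}\label{thm:stable}
Assume (A1)--(A3), with $d=1$ and $h_1$ of bounded variation. As $n\to\infty$:
\begin{itemize}
\item[(i)] If $X$ is an fBM, or if $p<\alpha\le2$, then $S_nX(1)$ converges to a finite positive limit.
\item[(ii)] If $\alpha=p>1$, then $S_nX(1)\sim K\big(\frac{c_X}{p}\log n\big)^{1/p}$.
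\item[(iii)] If $1<\alpha<p$, then
\[
S_nX(1)\sim K\,n^{\frac12(\frac1\alpha-\frac1p)}\;\E\Big[\Big(\sum_t|\Delta X(t)|^p\phi_1(t)\Big)^{1/p}\Big],
\]
where the sum runs over the jumps of $X$ and the expectation is finite.
\end{itemize}
\end{theorem}

The comparison in \cite{phh} uses the scaling in $s$, which cannot separate an $\alpha$-stable process from an fBM with $H=1/\alpha$. Theorem \ref{thm:stable} separates them at a single scale whenever $p\ge\alpha$, since the moments of one diverge with depth while those of the other converge. (Second-order wavelet moments across scales also separate them \cite{bruna}.) For $p>\alpha$, the growth rate determines $\alpha$.

\section{Closed-Form Illustrations}
\label{sec:examples}

\noindent\textbf{The Gaussian window:} This window is not compactly supported, but it gives an independent check of Theorem \ref{thm:clt}. Let $G_v$ be the centered normal density on $\R$ with variance $v$, and let
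\[
h(x)=e^{L^2/2}G_1(x)e^{iLx}=G_1(x-iL),\qquad |L|<1.
\]
Formula \eqref{eq:single} gives $\Sigma=1-L^2$ and $p=1/(1-L^2)$. Since $|h\ast G_v|=e^{L^2/(2v+2)}G_{v+1}$, we have exactly
\[
U_n\delta_0=\exp\Big(\frac{L^2}2\sum_{j=1}^n\frac1j\Big)G_n=(1+o(1))\,K\phi_n^{1/p},\qquad K=\Big(\frac{e^{\gamma_E}}{2\pi}\Big)^{L^2/2}p^{-1/(2p)},
\]
where $\gamma_E$ is Euler's constant. Condition (A2) holds precisely when $L^2<1/2$, that is, when $p<2$.

\medskip\noindent\textbf{Compound Poisson processes with equal mean absolute charge:} One experiment in \cite{phh} compares unit charges with centered Gaussian charges satisfying $\E|A_1|=1$, at equal intensity. By Theorem \ref{thm:poisson}, the ratio of the Gaussian moment to the unit-charge moment tends to $1$ if $ns^2\to0$. If $ns^2\to\infty$, it tends to $(\E|A_1|^p)^{1/p}$, which is about $1.13$ for $p=3/2$.

\section{Conclusion}
\label{sec:conclusion}

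Under (A1)--(A3), a deep modulus network is uniformly close to a shallow one followed by Gaussian $L^p$ pooling. This determines the large-depth behavior of its moments for the Poisson and self-similar processes of \cite{phh}. We do not claim that the rate in \eqref{eq:main} is optimal. Our results do not cover wavelets, or unbalanced networks such as one repeated oriented filter in dimension $d\ge2$. They also do not cover expansive filters. The Gaussian example suggests that these may produce every $p<\infty$, with max pooling as a limit, and it would be interesting to know whether this holds for general inputs.

\begin{thebibliography}{99}
\bibitem{alvarez} L. Alvarez, F. Guichard, P.-L. Lions and J.-M. Morel. Axioms and fundamental equations of image processing. \emph{Arch. Rational Mech. Anal.} 123, 1993.
\bibitem{barles} G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.} 4, 1991.
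\bibitem{bkl} J. Bricmont, A. Kupiainen and G. Lin. Renormalization group and asymptotics of solutions of nonlinear parabolic equations. \emph{Comm. Pure Appl. Math.} 47, 1994.
\bibitem{brochard} A. Brochard, B. B{\l}aszczyszyn, S. Mallat and S. Zhang. Statistical learning of geometric characteristics of wireless networks. arXiv:1812.08265.
\bibitem{bruna} J. Bruna, S. Mallat, E. Bacry and J.-F. Muzy. Intermittent process analysis with scattering moments. \emph{Ann. Statist.} 43, 2015.
\bibitem{chatterjee} S. Chatterjee. Universality of deterministic KPZ. arXiv:2102.13131.
\bibitem{cs} S. Chatterjee and P. E. Souganidis. Convergence of deterministic growth models. arXiv:2108.00538.
\bibitem{czaja} W. Czaja and W. Li. Analysis of time-frequency scattering transforms. \emph{Appl. Comput. Harmon. Anal.} 47, 2019.
\bibitem{davies} E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.} 109, 1987.
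\bibitem{getter} M. Getter. Universal admissibility for scattering transforms. arXiv:2608.18064.
\bibitem{lax} P. D. Lax and R. D. Richtmyer. Survey of the stability of linear finite difference equations. \emph{Comm. Pure Appl. Math.} 9, 1956.
\bibitem{liu} G.-R. Liu, Y.-C. Sheu and H.-T. Wu. Asymptotic analysis of higher-order scattering transform of Gaussian processes. \emph{Electron. J. Probab.} 27, 2022.
\bibitem{luo} W. Luo, Y. Li, R. Urtasun and R. Zemel. Understanding the effective receptive field in deep convolutional neural networks. \emph{NeurIPS}, 2016.
\bibitem{mallat} S. Mallat. Group invariant scattering. \emph{Comm. Pure Appl. Math.} 65, 2012.
\bibitem{phh} M. Perlmutter, J. He and M. Hirn. Scattering statistics of generalized spatial Poisson point processes. arXiv:1902.03537.
\bibitem{sermanet} P. Sermanet, S. Chintala and Y. LeCun. Convolutional neural networks applied to house numbers digit classification. \emph{ICPR}, 2012.
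\bibitem{shukla} A. Shukla and M. Toews. A unified framework for the mechanics of information in convolutional neural network image space. arXiv:2608.26363.
\bibitem{waldspurger} I. Waldspurger. Exponential decay of scattering coefficients. arXiv:1605.07464.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}

Write $Z_j=U_jY$. Constants $C$ depend only on $d$, $q$, $r$ and the data in (A1)--(A3). We first compare the network with $P_t$ over one dyadic range of depths in a local $L^2$ norm. We then sum over the ranges in $L^p$.

\subsection{Expansion at a Constant Input}

For $k=0,1,2$, put $a_j^k(\eta)=\frac1{k!}\int(-\eta\cdot x)^ka_j(x)\,dx$, and define $b_j^k$ in the same way. By (A1), $a_j^0\one=\one$, $b_j^0\one=0$ and $\overline{a_j^1\one}=0$. Starting from $\chi_0=\Xi_0=\Psi_0=0$, define $\R^q$-valued linear forms $\chi_j,\beta_j$ and quadratic forms $\Xi_j,\Psi_j$ in $\eta$ by
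\begin{equation}\label{eq:rec}
\begin{aligned}
\chi_j&=a_j^0\chi_{j-1}+a_j^1\one,&\qquad \Xi_j&=a_j^0\Xi_{j-1}+a_j^1\chi_{j-1}+a_j^2\one,\\
\beta_j&=b_j^0\chi_{j-1}+b_j^1\one,& \Psi_j&=a_j^0\Psi_{j-1}+\tfrac12\beta_j^2,
\end{aligned}
\end{equation}
where the square is componentwise. We will use
\begin{equation}\label{eq:mod}
|x+iy|=x+\frac{y^2}{2x}+O(y^4/x^3)\qquad(x>0).
\end{equation}
By induction, the two responses in (A3) equal $\one+\chi_n+\Xi_n$ and $\one+\chi_n+\Xi_n+\Psi_n$, up to $O_n(|\eta|^3)$. Hence
\[
2\bar\Xi_n=\eta\cdot\Gamma_n\eta,\qquad 2\bar\Psi_n=\eta\cdot(\Gamma_n'-\Gamma_n)\eta.
\]
For $q=1$ we have $\chi_j=0$, which gives \eqref{eq:single}.

\begin{lemma}\label{lem:coeff}
Assume (A1) and (A2). Then $\overline{a_j^0z}=\bar z$ for all $z$. The coefficients of $\chi_j$, $\beta_j$, $\Xi_j^\perp$, $\Psi_j^\perp$, $\bar\Xi_j-\bar\Xi_{j-1}$ and $\bar\Psi_j-\bar\Psi_{j-1}$ are bounded in $j$, and
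\begin{equation}\label{eq:gamma}
0\le\Gamma_n'-\Gamma_n\le\Gamma_n-c_0nI.
\end{equation}
Consequently, (A3) implies $\Sigma\ge c_0I$ and $1\le p<2$. If $d=1$ and $(h_j)$ is periodic, then (A3) holds with $\kappa=1$.
\end{lemma}

\begin{proof}
By (A2) at $\omega=0$, the matrix $a_j^0$ is a contraction. It fixes $\one$, and so its transpose does too. Thus $a_j^0$ preserves averages, and it acts on $\{\bar z=0\}$ with norm at most $\sqrt{1-c_0}$. It follows from \eqref{eq:rec} that $\bar\chi_j=0$, and summing geometric series gives the stated bounds.

Now apply (A2) with $\omega=\epsilon\eta$ and $z=\one+i\epsilon\chi_{j-1}$. We have
\[
\widehat a_j(\omega)z=\one+i\epsilon\chi_j-\epsilon^2(a_j^1\chi_{j-1}+a_j^2\one)+O(\epsilon^3),\qquad \widehat b_j(\omega)z=i\epsilon\beta_j+O(\epsilon^2).
\]
Comparing the terms of order $\epsilon^2$ gives
\[
|\chi_j|_2^2-|\chi_{j-1}|_2^2+2(\bar\Psi_j-\bar\Psi_{j-1})+c_0|\eta|^2\le2(\bar\Xi_j-\bar\Xi_{j-1}).
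\]
Summing over $j$ and using $\bar\Psi_n\ge0$ proves \eqref{eq:gamma}. Under (A3), dividing by $n$ gives $0\le(p-1)\Sigma\le\Sigma-c_0I$.

If the filters are periodic, then $\chi_j$ approaches a periodic sequence geometrically. So do the increments of $\bar\Xi_j$ and $\bar\Psi_j$, which depend only on $h_j$ and $\chi_{j-1}$. Thus $\Gamma_n$ and $\Gamma_n'$ are linear in $n$ up to bounded errors. For $d=1$ the slopes are positive numbers, and $p$ is their ratio.
\end{proof}

\subsection{Stability and Dissipation}

For $R\ge1$ and $x_0\in\R^d$, let
\[
\theta(x)=\theta_{x_0,R}(x)=\exp\big(-\sqrt{1+|x-x_0|^2/R^2}\,\big).
\]
Let $\rho_R$ be the probability density proportional to $\theta_{0,R}^2$. It is comparable to $R^{-d}e^{-2|x|/R}$. Put $Q_Rf=(\rho_R\ast|f|_2^2)^{1/2}$, so that $Q_Rf(x_0)$ is a constant multiple of $R^{-d/2}\|\theta f\|_2$. Finally, let
\[
\mathcal E(f)=\|f^\perp\|_2^2+(2\pi)^{-d}\int\min(1,|\omega|^2)\,|\widehat{\bar f}(\omega)|^2\,d\omega\le\|f\|_2^2.
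\]

\begin{lemma}\label{lem:energy}
If $Z$ is $\R^q$-valued and $\theta Z\in L^2$, then
\[
\|\theta\,(h_j\ast Z)\|_2^2\le(1+CR^{-2})\|\theta Z\|_2^2-\tfrac{c_0}2\mathcal E(\theta Z).
\]
\end{lemma}

\begin{proof}
Put $h=h_j$, $f=\theta Z$ and $\psi=\log\theta$. Then $|\nabla\psi|\le R^{-1}$ and $|\nabla^2\psi|\le CR^{-2}$, so
\[
\theta(x)(h\ast Z)(x)=\int h(y)e^{\psi(x)-\psi(x-y)}f(x-y)\,dy=I_0+I_1+I_2,
\]
where $I_0=h\ast f$, $I_1=\sum_k\partial_k\psi\,\big((y_kh)\ast f\big)$ and $\|I_2\|_2\le CR^{-2}\|f\|_2$. Since $f$ is real, (A2) gives $\|I_0\|_2^2\le\|f\|_2^2-c_0\mathcal E(f)$. Also $\|I_1\|_2\le CR^{-1}\|f\|_2$.

For $g=h$ and $g=y_kh$, Plancherel's theorem gives
\[
\Big\|g\ast f-\bar f\int g(y)\one\,dy\Big\|_2\le C\mathcal E(f)^{1/2}.
\]
Make these replacements in the inner product $(I_0,I_1)$. The real part of the resulting expression vanishes by (A1). Therefore
\[
2\,\mathrm{Re}\,(I_0,I_1)\le CR^{-1}\|f\|_2\,\mathcal E(f)^{1/2}\le\tfrac{c_0}2\mathcal E(f)+CR^{-2}\|f\|_2^2.
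\]
All other terms of $\|I_0+I_1+I_2\|_2^2-\|I_0\|_2^2$ are at most $CR^{-2}\|f\|_2^2$.
\end{proof}

Since the modulus is $1$-Lipschitz, Lemma \ref{lem:energy} shows that any composition of at most $4R^2$ layers is $C$-Lipschitz for the norm $\|\theta\,\cdot\|_2$. The same holds for $P_t$ with $t\le4R^2$. Indeed, $\phi_t\ast\theta^2\le C\theta^2$, and the Minkowski and Jensen inequalities give
\begin{equation}\label{eq:Plip}
|P_tf-P_tf'|\le(\phi_t\ast|f-f'|^p)^{1/p}\le(\phi_t\ast|f-f'|^2)^{1/2}.
\end{equation}
We refer to these two Lipschitz bounds as \emph{stability}.

\subsection{Approximate Solutions}

Call a smooth function $F>0$ \emph{$\ell$-regular} if $|\partial^\sigma F|\le C_\sigma\ell^{-|\sigma|}F$ for every multi-index $\sigma$, with constants independent of $\ell\ge1$.

\begin{lemma}\label{lem:consistency}
Let $M$ be a sufficiently large integer, $R=\sqrt M$ and $\ell=R^{1-\kappa/4}$. Let $f$ be $\ell$-regular, let $1\le k\le2M$, and put $f_j=P_{j-k}f$. There are $\R^q$-valued functions $V_j$, $k\le j\le4M$, such that pointwise
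\[
|V_j-f_j|_2\le CR^{-\kappa/4}f_j,\qquad \big|\,|h_j\ast V_{j-1}|-V_j\big|_2\le CM^{-1}R^{-\kappa/4}f_j\quad(j>k).
\]
Here $C$ and the threshold for $M$ may also depend on the regularity constants of $f$.
\end{lemma}

\begin{proof}
Regularity is preserved by fixed powers and by convolution with $\phi_t$. Hence $P_tf$ is $\ell$-regular uniformly in $t$. Since $(P_tf)^p$ solves the heat equation,
\[
\partial_tP_tf=\mathcal GP_tf,\qquad \mathcal GF=\tfrac12\,\mathrm{tr}(\Sigma\nabla^2F)+\tfrac{p-1}2\,\nabla F\cdot\Sigma\nabla F/F.
\]
Thus each space derivative of $P_tf$ contributes a factor $\ell^{-1}$, and each time derivative a factor $\ell^{-2}$. In particular, its values at bounded distances in space and time are comparable. Define
\[
\mathcal N_jF=\Xi_j(\nabla)F+\Psi_j(\nabla F)/F,\qquad \mathcal L_jF=F+\chi_j(\nabla)F+\mathcal N_j^\perp F.
\]
By Lemma \ref{lem:coeff}, the operators $\mathcal L_j$ and $\mathcal D_j=\bar{\mathcal N}_j-\bar{\mathcal N}_{j-1}$ have bounded coefficients.

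Let $F$ be $\ell$-regular. By Taylor's formula, the real and imaginary parts of $h_j\ast\mathcal L_{j-1}F$ are
\begin{gather*}
F+\chi_j(\nabla)F+a_j^0\mathcal N_{j-1}^\perp F+(a_j^1\chi_{j-1}+a_j^2\one)(\nabla)F+O(\ell^{-3}F),\\
\beta_j(\nabla F)+O(\ell^{-2}F).
\end{gather*}
We have $a_j^0\mathcal N_{j-1}^\perp F=a_j^0\mathcal N_{j-1}F-\bar{\mathcal N}_{j-1}F$. So for large $\ell$, \eqref{eq:rec} and \eqref{eq:mod} give
\begin{equation}\label{eq:onestep}
|h_j\ast\mathcal L_{j-1}F|=\mathcal L_jF+\mathcal D_jF+O(\ell^{-3}F).
\end{equation}

The operators $\mathcal D_j$ agree with $\mathcal G$ only on average, so we add a correction. By (A3), the coefficients of $\mathcal R_j=\bar{\mathcal N}_j-j\mathcal G$ are $O(\Lambda)$ for $j\le4M$, where $\Lambda=M^{1-\kappa}\ge1$. Set
\[
F_j=f_j+\mathcal R_jf_j,\qquad V_j=\mathcal L_jF_j.
\]
Then $|\partial^\sigma(F_j-f_j)|\le C_\sigma\Lambda\ell^{-2-|\sigma|}f_j$, and $\Lambda\ell^{-2}=R^{-3\kappa/2}$. For large $M$, the function $F_j$ is therefore $\ell$-regular and comparable to $f_j$. Moreover,
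\[
|V_j-f_j|_2\le C(\ell^{-1}+\Lambda\ell^{-2})f_j\le CR^{-\kappa/4}f_j.
\]

Next, we have the identity
\[
F_j-F_{j-1}=\mathcal D_jf_{j-1}+(f_j-f_{j-1}-\mathcal Gf_{j-1})+(\mathcal R_jf_j-\mathcal R_jf_{j-1}).
\]
The two bracketed terms are $O(\Lambda\ell^{-4}f_j)$, and so is $\mathcal D_jf_{j-1}-\mathcal D_jF_{j-1}$. Differentiating the identity also gives $|\partial^\sigma(F_j-F_{j-1})|\le C_\sigma\ell^{-2-|\sigma|}f_j$. Hence
\begin{align*}
V_j&=\mathcal L_jF_{j-1}+(F_j-F_{j-1})+O(\ell^{-3}f_j)\\
&=\mathcal L_jF_{j-1}+\mathcal D_jF_{j-1}+O\big((\ell^{-3}+\Lambda\ell^{-4})f_j\big).
\end{align*}
Compare this with \eqref{eq:onestep} for $F=F_{j-1}$. The lemma follows because $M\ell^{-3}=R^{-1+3\kappa/4}$ and $M\Lambda\ell^{-4}=R^{-\kappa}$ are both at most $R^{-\kappa/4}$.
\end{proof}

\subsection{One Dyadic Range of Depths}

\begin{lemma}\label{lem:dyadic}
Let $M\ge1$ and $2M\le m\le n\le4M$ be integers, and let $R=\sqrt M$. Then, pointwise,
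\[
Q_R(Z_n-P_{n-m}\bar Z_m)\le CM^{-\kappa/8}\,Q_RZ_M.
\]
\end{lemma}

\begin{proof}
Fix $x_0$, put $\theta=\theta_{x_0,R}$, and assume that $B=\|\theta Z_M\|_2$ is finite. By stability, $\|\theta Z_j\|_2\le CB$ for $M\le j\le4M$, and the lemma holds for bounded $M$. Let $M$ be large. Summing Lemma \ref{lem:energy} gives $\sum_{M\le j<2M}\mathcal E(\theta Z_j)\le CB^2$. Choose $k\in[M,2M)$ with
\[
\mathcal E(\theta Z_k)\le CB^2/R^2.
\]
If $Z_k=0$ there is nothing to prove. Otherwise put $\ell=R^{1-\kappa/4}$ and $f=\rho_\ell\ast\bar Z_k$. Since $\rho_\ell$ is $\ell$-regular and $\bar Z_k\ge0$, the function $f$ is $\ell$-regular with constants depending only on $d$.

Put $g=\theta\bar Z_k$. By Plancherel's theorem,
\[
\|\theta Z_k-g\|_2+\|g-\rho_\ell\ast g\|_2\le C\ell\,\mathcal E(\theta Z_k)^{1/2}.
\]
Since $|\theta(x)/\theta(x-y)-1|\le e^{|y|/R}-1$ and $\ell\le R$, we also have
\[
\|\rho_\ell\ast g-\theta f\|_2\le\|g\|_2\int\rho_\ell(y)(e^{|y|/R}-1)\,dy\le C(\ell/R)B.
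\]
Together these give $\|\theta(Z_k-f)\|_2\le CR^{-\kappa/4}B$.

Take $f_j$ and $V_j$ from Lemma \ref{lem:consistency}. By stability, $\|\theta f_j\|_2\le CB$, and
\[
\|\theta(Z_j-V_j)\|_2\le C\|\theta(Z_k-V_k)\|_2+C\sum_{i=k+1}^j\big\|\theta\,(|h_i\ast V_{i-1}|-V_i)\big\|_2\le CR^{-\kappa/4}B.
\]
Thus $\|\theta(Z_j-f_j)\|_2\le CM^{-\kappa/8}B$ for $k\le j\le4M$. Finally,
\[
Z_n-P_{n-m}\bar Z_m=(Z_n-f_n)+(P_{n-m}f_m-P_{n-m}\bar Z_m),
\]
and one more use of stability completes the proof.
\end{proof}

\subsection{Summing over Depths}

Fix $n$ and an $n$-slow weight $\Theta$, and write $\|\cdot\|=\|\cdot\|_{p,\Theta}$.

\begin{lemma}\label{lem:norms}
Let $1\le R\le\sqrt n$ and $0\le t\le n$. For scalar functions $f,f'\ge0$ and vector-valued $F$:
\begin{itemize}
\item[(a)] $\|F\|\le C\|Q_RF\|$;
\item[(b)] $\|P_tf-P_tf'\|\le(1+C\sqrt{t/n})\,\|f-f'\|$;
\item[(c)] $\|Q_RP_{R^2/2}f\|\le C\|f\|$;
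\item[(d)] $\|Q_{2R}F\|\le C\|Q_RF\|$, provided that $2R\le\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $p\le2$, we have $\rho_R\ast|F|_2^p\le(Q_RF)^p$. Together with $\Theta\le C\rho_R\ast\Theta$, this gives (a). Part (b) follows from \eqref{eq:Plip} and $\phi_t\ast\Theta\le(1+C\sqrt{t/n})\Theta$.

For (c), Minkowski's integral inequality with exponent $2/p$ gives
\[
(Q_RP_{R^2/2}f)^p\le f^p\ast\big(\rho_R\ast\phi_{R^2/2}^{2/p}\big)^{p/2}\le Cf^p\ast\big(R^{-d}e^{-p|\cdot|/R}\big).
\]
The last kernel has a bounded integral against $e^{|\cdot|/(2R)}$, which proves (c).

For (d), note that $\rho_{2R}\le C\sum_{k\in\mathbb Z^d}e^{-|k|}\rho_R(\cdot-Rk)$. Hence
\[
(Q_{2R}F)^p\le C\sum_ke^{-p|k|/2}(Q_RF)^p(\cdot-Rk).
\]
Translation by $Rk$ changes $\Theta$ by a factor of at most $e^{|k|/4}$, so the series converges after integration.
\end{proof}

\begin{proof}[The proof of Theorem \ref{thm:main}]
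Each layer is $C$-Lipschitz for $\|\cdot\|$, so we may assume $n\ge4$. For powers of two $M$ with $2\le M\le n$, put
\[
u_M=\|\bar Z_M\|,\qquad v_M=\|Q_{\sqrt M}Z_M\|.
\]
The filters are bounded and compactly supported, so $|Z_M|_2\le CP_{M/2}\bar Z_1$ for $M=2,4$. By Lemma \ref{lem:norms}, $u_2,u_4,v_2,v_4\le C\|Z_1\|$.

Let $4M\le n$, and write $Z_{4M}$ as $P_{2M}\bar Z_{2M}$ plus an error. Lemmas \ref{lem:dyadic} and \ref{lem:norms} give
\begin{align}
u_{4M}&\le(1+C\sqrt{M/n})\,u_{2M}+CM^{-\kappa/8}v_M,\nonumber\\
v_{4M}&\le C_1u_{2M}+CM^{-\kappa/8}v_M.\label{eq:v}
\end{align}
Let $N_M$ be the largest of the numbers $u_{M'}$ and $v_{M'}/C_1$ with $M'\le M$. Then
\[
N_{4M}\le\big(1+C\sqrt{M/n}+CM^{-\kappa/8}\big)N_{2M}.
\]
The product of these factors over powers of two is bounded independently of $n$. Therefore
\begin{equation}\label{eq:vbound}
v_M\le C\|Z_1\|\qquad(2\le M\le n).
\end{equation}

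Now let $4\le m\le n$. Cut $[m,n]$ at the powers of two in its interior, obtaining $m=m_0\le\dots\le m_k=n$. Each $[m_i,m_{i+1}]$ lies in an interval $[2M_i,4M_i]$, where the $M_i\ge\max(2,m/4)$ are distinct powers of two. By Lemma \ref{lem:dyadic}, Lemma \ref{lem:norms}(a) and \eqref{eq:vbound},
\[
\|Z_{m_{i+1}}-P_{m_{i+1}-m_i}\bar Z_{m_i}\|\le CM_i^{-\kappa/8}\|Z_1\|.
\]
The operators $P_t$ form a semigroup and are $C$-Lipschitz for $t\le n$. Telescoping thus bounds the left side of \eqref{eq:main} by $C\sum_iM_i^{-\kappa/8}\|Z_1\|\le Cm^{-\kappa/8}\|Z_1\|$. The case $m=4$ gives $\|Z_n\|\le C\|Z_1\|$, which in turn gives \eqref{eq:main} for $m\le3$.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}

Take $Y=\delta_0$ and $\Theta=1$. Since $P_t$ preserves the $L^p$ norm, Theorem \ref{thm:main} shows that $\|\bar Z_n\|_p$ is a Cauchy sequence. Let $K$ be its limit.

Suppose that $K=0$. For powers of two $M$, put $v_M^*=\sup_{M'\ge M}v_{M'}$, which is finite by \eqref{eq:vbound}. Lemmas \ref{lem:dyadic} and \ref{lem:norms}(a) give $|u_{4M}-u_{2M}|\le CM^{-\kappa/8}v_M$. Summing gives $u_{2M}\le CM^{-\kappa/8}v_M^*$, and then \eqref{eq:v} gives
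\[
v_{4M}^*\le CM^{-\kappa/8}v_M^*.
\]
So $v_M^*$, and with it $u_M$, decays faster than every power of $M$. On the other hand, $Z_n\ge a_n\ast Z_{n-1}$ componentwise, and $a_n^0$ preserves averages. Hence $\int\bar Z_n\ge1$ for all $n$. As $\bar Z_n$ is supported in $\{|x|\le nr\}$, H\"older's inequality gives $\|\bar Z_n\|_p\ge C^{-1}n^{-d}$. This contradiction shows that $K>0$.

Theorem \ref{thm:clt} is now the case $Y'=\delta_0$, $Y''=0$, $\Theta=1$ of the following lemma, which we will also use for Theorems \ref{thm:poisson} and \ref{thm:stable}.

\begin{lemma}\label{lem:sparse}
For each $\epsilon>0$ there are $D>2r$, $n_0$ and $C_\epsilon$ with the following property. Let $Y=Y'+Y''$, where $Y'$ is a sum of atoms at mutual distances at least $D$. Then for $n\ge n_0$ and every $n$-slow weight $\Theta$,
\[
\big\|U_nY-K(\phi_n\ast|Y'|^p)^{1/p}\big\|_{p,\Theta}\le\epsilon\Big(\int\Theta\,d|Y'|^p\Big)^{1/p}+C_\epsilon\|U_1Y''\|_{p,\Theta}.
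\]
\end{lemma}

\begin{proof}
Put $B^p=\int\Theta\,d|Y'|^p$. Fix $m$, and let $D=2mr+1$. Through depth $m$, the responses to the atoms of $Y'$ have disjoint supports. Hence $\|U_1Y'\|\le CB$, and
\[
(\overline{U_mY'})^p=k_m\ast|Y'|^p,\qquad k_m=(\overline{U_m\delta_0})^p.
\]
Also $\|U_mY-U_mY'\|\le C^m\|U_1Y''\|$. By Theorem \ref{thm:main} and Lemma \ref{lem:norms}(b),
\[
\big\|U_nY-(\phi_{n-m}\ast k_m\ast|Y'|^p)^{1/p}\big\|\le Cm^{-\kappa/8}B+C_m\|U_1Y''\|.
\]
We now use
\begin{equation}\label{eq:root}
|x^{1/p}-y^{1/p}|^p\le|x-y|\qquad(x,y\ge0).
\end{equation}
It shows that replacing $\phi_{n-m}\ast k_m$ by $K^p\phi_n$ adds an error whose $p$-th power is at most
\[
B^p\int|\phi_{n-m}\ast k_m-K^p\phi_n|\,e^{|x|/(2\sqrt n)}\,dx.
\]
After the substitution $x=\sqrt n\,y$, dominated convergence shows that this integral tends to $C|\int k_m-K^p|$ as $n\to\infty$. Since $\int k_m\to K^p$, it suffices to choose first $m$ and then $n_0$ large.
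\end{proof}

\section{Proof of Theorem \ref{thm:poisson}}

Put $R=s\sqrt n$ and $\widetilde U_n=s^{d-d/p}U_n^s$. Let $\vartheta_R$ be the probability density proportional to $e^{-|t|/(2R)}$. For a nonnegative random function or measure $V$, define
\[
J_R(V)=\big\langle(\vartheta_R\ast V)^{1/p}\big\rangle.
\]
Both $V\mapsto J_R(V)$ and $F\mapsto J_R(|F|_2^p)$ are subadditive. By Jensen's inequality, $\langle|F|_2\rangle\le J_R(|F|_2^p)$, and
\begin{equation}\label{eq:J1}
J_R(V)\le\langle V\rangle^{1/p}.
\end{equation}
If $V$ is a signed sum of atoms, subadditivity over the atoms gives
\begin{equation}\label{eq:J2}
J_R(|V|^p)+J_R(|\widetilde U_1V|_2^p)\le C\langle|V|\rangle\int\vartheta_R^{1/p}\le CR^{d-d/p}\langle|V|\rangle.
\end{equation}
Here we used $s\le R$, and the fact that $\|\widetilde U_1\delta_0\|_p$ does not depend on $s$.

Suppose that $Y=Y'+Y''$, where the pair $(Y',Y'')$ is periodic in law and the atoms of $Y'$ are $sD$-separated. Rescale Lemma \ref{lem:sparse} by $s$, use the weight $\vartheta_R(t_0-\cdot)$, and average over $t_0$ and the randomness. For $n\ge n_0$ we obtain
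\begin{equation}\label{eq:key}
\Big\langle\big|\widetilde U_nY-K(\phi_{R^2}\ast|Y'|^p)^{1/p}\big|_2\Big\rangle\le\epsilon J_R(|Y'|^p)+C_\epsilon J_R(|\widetilde U_1Y''|_2^p).
\end{equation}
If $Y'$ consists of some of the atoms of $Y$, we may replace $|Y'|^p$ by $|Y|^p$ on the left at an additional cost of $CJ_R(|Y''|^p)$. This follows from \eqref{eq:root} and $\phi_{R^2}\le C\vartheta_R$.

Let $Y''$ consist of the atoms that have another atom at distance less than $sD$. On each bounded set, $Y''$ vanishes almost surely for small $s$. By dominated convergence, $\langle|Y''|\rangle\to0$ and $\langle|Y''|^p\rangle\to0$ as $s\to0$. For small $s$, Minkowski's inequality also gives
\[
\big\langle|\widetilde U_1Y''|_2^p\big\rangle\le CT^{-d}\,\E\big[|Y''|([-T,2T)^d)^p\big]\longrightarrow0.
\]
Estimate all of the $J_R$ terms by \eqref{eq:J2} if $R\le1$, and by \eqref{eq:J1} if $R>1$. Since $\epsilon$ is arbitrary, this proves \eqref{eq:poisson}.

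It remains to evaluate $\Pi_R=\langle(\phi_{R^2}\ast|Y|^p)^{1/p}\rangle$. Subadditivity gives
\[
\Pi_R\le\langle|Y|\rangle\int\phi_{R^2}^{1/p}=\langle|Y|\rangle\,R^{d-d/p}\|\phi_1^{1/p}\|_1.
\]
For a lower bound as $R\to0$, keep only the atoms with no other atom within distance $2\sqrt R$. The balls of radius $\sqrt R$ around them are disjoint, so
\[
\Pi_R\ge\big(\langle|Y|\rangle-o(1)\big)\int_{|t|<\sqrt R}\phi_{R^2}^{1/p}.
\]
The two bounds are asymptotically equal, which proves (i). By \eqref{eq:root},
\[
|\Pi_R-\Pi_{\sqrt\tau}|^p\le\langle|Y|^p\rangle\,\|\phi_{R^2}-\phi_\tau\|_1,
\]
which proves (ii). For (iii), translate $Y$ by an independent uniform point of $[0,T)^d$. The result is stationary and ergodic. By the mean ergodic theorem, $\phi_{R^2}\ast|Y|^p(0)$ then converges to $\langle|Y|^p\rangle$ in $L^1(\mathbb P)$ as $R\to\infty$. Now apply \eqref{eq:root}. \qed

\section{Proofs of Theorem \ref{thm:ergodic} and Corollary \ref{cor:moments}}

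\begin{proof}[The proof of Theorem \ref{thm:ergodic}]
Write $Z_n=U_n^sY$, and let $\|\cdot\|_*$ be the $L^p(\mathbb P)$ norm of the value at the origin. Rescale \eqref{eq:main}, use an integrable weight, and take the expectation of the $p$-th power. Stationarity gives
\[
\|Z_n-P_{s^2(n-m)}\bar Z_m\|_*\le Cm^{-\kappa/8}\|Z_1\|_*.
\]
By the mean ergodic theorem and \eqref{eq:root}, $P_t\bar Z_m(0)$ converges in $L^p(\mathbb P)$ to the constant $\|\bar Z_m\|_*$ as $t\to\infty$. It follows that these constants form a Cauchy sequence, that $Z_n(0)$ converges in $L^p(\mathbb P)$ to their limit $S_\infty Y(s)$, and that
\begin{equation}\label{eq:Sinf}
\big|S_\infty Y(s)-\|\bar Z_m\|_*\big|\le Cm^{-\kappa/8}\|Z_1\|_*.
\end{equation}
The moments are nondecreasing because $\E\bar Z_n\ge\overline{a_n^0\E Z_{n-1}}=\E\bar Z_{n-1}$.

Now let $Y$ be a measurable stationary random function with $\|Y\|_*<\infty$. It is continuous in $L^p(\mathbb P)$, and each layer is $C$-Lipschitz for $\|\cdot\|_*$ uniformly in $s$. By (A1) and induction, $Z_m(0)\to|Y(0)|\one$ in $L^p(\mathbb P)$ as $s\to0$, for each fixed $m$. Let $s\to0$ and then $m\to\infty$ in \eqref{eq:Sinf}.
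\end{proof}

\begin{proof}[The proof of Corollary \ref{cor:moments}]
Apply Theorem \ref{thm:ergodic} to $Z=|g_\gamma\ast Y|$ and $Z'=|g_\gamma\ast Y'|$, using the sequences of Proposition \ref{prop:gabor}(ii). By hypothesis, $S_nZ(s)=S_nZ'(s)$ for all $n$ and $s$. Hence $\E Z(0)^p=\E Z'(0)^p$ for all $p$ in an open interval. By uniqueness of the Mellin transform, the two laws agree on $(0,\infty)$, and therefore also at $0$.
\end{proof}

\section{Proof of Theorem \ref{thm:stable}}

In case (i), $h_1\ast dX$ is stationary, ergodic and nonzero, and it has a finite $p$-th moment. The claim follows from Theorem \ref{thm:ergodic}.

In the other cases, take $s=n^{-1/2}$, so that $R=1$ in \eqref{eq:key}. For an interval $I\subset(0,\infty)$, let $Y_I$ be the part of $Y=dX$ formed by the jumps whose absolute value lies in $I$. Let $|Y_I|^p$ be the sum of $|\Delta X(t)|^p\delta_t$ over these jumps. Given the times and absolute values of the jumps, their signs are independent and symmetric. For such signs and $p\le2$,
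\[
\E\Big|\sum_j\pm z_j\Big|_2^p\le\Big(\sum_j|z_j|_2^2\Big)^{p/2}\le\sum_j|z_j|_2^p.
\]
Therefore
\begin{equation}\label{eq:small}
\big\langle|\widetilde U_1Y_I|_2^p\big\rangle\le C\langle|Y_I|^p\rangle=C\int_{|x|\in I}|x|^p\,\nu(dx).
\end{equation}

\medskip\noindent\textbf{The case $\alpha<p$.} Fix $\delta>0$. By \eqref{eq:J1} and \eqref{eq:small},
\[
J_1(|Y_{(0,\delta]}|^p)+J_1(|\widetilde U_1Y_{(0,\delta]}|_2^p)=O(\delta^{1-\alpha/p}).
\]
The remaining part $Y_{(\delta,\infty)}$ is compound Poisson, and its charges have a finite mean because $\alpha>1$. So \eqref{eq:J2} shows that $J_1(|Y|^p)<\infty$. In particular, the expectation in (iii) is finite.

Let $Y'$ consist of the atoms of $Y_{(\delta,\infty)}$ having no other such atom at distance less than $sD$. Then $\langle|Y_{(\delta,\infty)}-Y'|\rangle\to0$, so by \eqref{eq:J2} the discarded atoms contribute $o(1)$ to the error terms. Apply \eqref{eq:key} and the sentence following it. Letting $n\to\infty$, then $\delta\to0$, and then $\epsilon\to0$ gives
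\[
s^{1-1/p}S_nX(s)\longrightarrow K\,\E\big[(\phi_1\ast|Y|^p(0))^{1/p}\big].
\]
By \eqref{eq:scaling}, the left side equals $n^{-\frac12(\frac1\alpha-\frac1p)}S_nX(1)$. This proves (iii).

\medskip\noindent\textbf{The case $\alpha=p$.} Put $\delta=(s\log n)^{1/p}$ and $V=Y_{(\delta,1]}$. Then
\[
\langle|V|^p\rangle=2c_X\log(1/\delta)\sim\frac{c_X}p\log n,
\]
and the atoms of $V$ have intensity $O(\delta^{-p})$. For an atom $t_j$ of $V$, let $N_j$ be the number of other atoms of $V$ at distance less than $sD$. Let $Y'$ consist of the atoms with $N_j=0$.

Since $D>2r$, a filter support containing $t_j$ contains at most $1+N_j$ atoms of $V$. Also $(1+N_j)^{p-1}\le2N_j$ when $N_j\ge1$. H\"older's inequality and the Mecke formula for Poisson processes therefore give
\[
\langle|V-Y'|^p\rangle+\big\langle|\widetilde U_1(V-Y')|_2^p\big\rangle=O\big(sD\delta^{-p}\langle|V|^p\rangle\big)=O(D).
\]
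The rest of $Y''=Y-Y'$ has three parts. The smallest jumps satisfy
\[
\big\langle|\widetilde U_1Y_{(0,s^{1/p}]}|_2^2\big\rangle\le Cs^{1-2/p}\int_{|x|\le s^{1/p}}x^2\,\nu(dx)=O(1).
\]
By \eqref{eq:small}, $\langle|\widetilde U_1Y_{(s^{1/p},\delta]}|_2^p\rangle=O(\log\log n)$. By \eqref{eq:J2}, $J_1(|\widetilde U_1Y_{(1,\infty)}|_2^p)=O(1)$. With \eqref{eq:J1}, these bounds give
\[
J_1(|\widetilde U_1Y''|_2^p)=o\big((\log n)^{1/p}\big),\qquad J_1(|Y'|^p)\le\langle|V|^p\rangle^{1/p}=O\big((\log n)^{1/p}\big).
\]
The variance of $\phi_1\ast|V|^p(0)$ is at most $\|\phi_1\|_2^2\int_{|x|\le1}|x|^{2p}\nu(dx)$, which is finite. Hence $\phi_1\ast|Y'|^p(0)/\log n\to c_X/p$ in $L^1(\mathbb P)$. Divide \eqref{eq:key} by $(\log n)^{1/p}$, and let $n\to\infty$ and then $\epsilon\to0$. Since $s^{1-1/p}S_nX(s)=S_nX(1)$, this proves (ii). \qed

\section{Proof of Proposition \ref{prop:gabor}}

Normalize $\int w=1$, and put $\Phi=|\widehat w|^2$. For $h^L=a+ib$, the quantity bounded in (A2) is
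\[
\Phi_L(\omega)=|\widehat a(\omega)|^2+|\widehat b(\omega)|^2=\frac{\Phi(\omega-L)+\Phi(\omega+L)}{2\Phi(L)}.
\]
This function is even and equals $1$ at the origin. As $L\to0$, it converges to $\Phi$ uniformly, together with its derivatives up to order two. Since $w$ is a probability density, $\Phi$ has a negative definite Hessian at $0$, and $\sup_{|\omega|\ge\delta}\Phi<1$ for each $\delta>0$. This proves (i).

Let $\Sigma^L$ and $\mu^L$ be the moments of $h^L$ defined in \eqref{eq:single}. Then $\Sigma^0$ is the covariance matrix of $w$. As $L\to0$, we have $\Sigma^L\to\Sigma^0$ and $\mu^L=\Sigma^0L+O(|L|^2)$. Since $\Sigma^0$ is positive definite, there are vectors $y_1,\dots,y_k$ such that $\Sigma^0$ lies in the interior of the convex hull of the $y_iy_i^\top$, within the space of symmetric matrices. Put $L(i)=\sqrt{p-1}\,(\Sigma^0)^{-1}y_i$. As $p\downarrow1$,
\[
\frac{\mu^{L(i)}(\mu^{L(i)})^\top}{p-1}-\Sigma^{L(i)}\longrightarrow y_iy_i^\top-\Sigma^0.
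\]
So for $p$ close to $1$, some convex combination of the matrices on the left vanishes. Let $\pi_i$ be its weights. Choose a sequence in which $L(i)$ occurs $n\pi_i+O(1)$ times among the first $n$ terms. By \eqref{eq:single}, (A3) holds with exponent $p$, with $\kappa=1$, and with $\Sigma=\sum_i\pi_i\Sigma^{L(i)}$. For $p=1$, take $L_j=0$. This proves (ii).

In (iii), $h^L(x)=w(x+\frac12)e^{iLx}/W(L)$. Hence $\Sigma^L=-W''(L)/W(L)$ and $\mu^L=-W'(L)/W(L)$, and the formula follows from $p=1+(\mu^L)^2/\Sigma^L$. For the standard Gaussian window, $p=1/(1-L^2)$ and
\[
\Phi_L(\omega)=e^{-\omega^2}\cosh(2L\omega)\le e^{-(1-2L^2)\omega^2}.
\]
Fix $L_1<1/\sqrt2$, and multiply the Gaussian by continuous even cutoffs increasing to $1$. The exponent converges uniformly for $|L|\le L_1$. So do $\Phi_L$ and its first two derivatives, uniformly in $\omega$. A wide enough cutoff therefore satisfies (A2) on this whole range of $L$. By continuity, its exponents fill an interval from $1$ to nearly $1/(1-L_1^2)$. Rescaling the window to $[0,1]$ does not change these exponents. Letting $L_1\uparrow1/\sqrt2$ completes the proof. \qed

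\begin{remark}\label{rem:gain}
Let $h=a+ib$ be an integrable scalar filter with $|\widehat a|^2+|\widehat b|^2\le1$ and $|\int h|<1$. Then $|\widehat a|^2+|\widehat b|^2$ is bounded away from $1$ on $\{|\omega|\le\delta\}\cup\{|\omega|\ge1/\delta\}$, for some $\delta>0$. We use a positivity argument of the kind found in \cite{czaja}. Choose a nonzero integrable $k\ge0$ with $\widehat k$ supported in $\{|\omega|\le\delta\}$. For $f\ge0$ and any $\omega_0$, we have $|(ke^{i\omega_0\cdot x})\ast f|\le k\ast f$. Applying this to finitely many $\omega_0$ bounds the energy of $f$ in $\{|\omega|\le1/\delta\}$ by a constant times its energy in $\{|\omega|\le\delta\}$. So each layer after the first removes a fixed fraction of the $L^2$ energy.
\end{remark}

\end{document}
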